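\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\pv}[1]{|\Sigma_{#1}|^{\frac12}}

\begin{document}

\title[$\M$-Undecomposability via a Tangent Line]
{$\M$-Undecomposability of Elliptical Unimodal Densities
via a Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{CN08} showed that the pseudo-volume of an elliptical unimodal density
never exceeds the total pseudo-volume of its mixture components. In this paper,
we obtain their theorem by integrating one pointwise inequality, which comes
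from a tangent line to a convex function of one variable. No approximation,
symmetrization or determinant inequality is needed. The same pointwise
inequality shows that equality holds exactly when a uniform density on an
interval is cut into subintervals.
\end{abstract}

\maketitle

\section{Introduction}

The notion of $\M$-decomposability is due to \citet{CN09}; see also the thesis
of \citet{Chia}. It compares the scatter of a density with that of its mixture
components. In $d$ dimensions, the scatter of a density $f$ is measured by its
\emph{pseudo-volume} $\pv{f}$, where $|\Sigma_f|$ is the determinant of the
covariance matrix. The main theorem of \citet[Theorem~2.3]{CN08} concerns an
elliptical unimodal $f$ with finite second moments. However $f$ is written as
a mixture of $m\ge2$ densities $g_1,\ldots,g_m$, one has
\begin{equation}
\label{eq:main}
\pv{f}\le\pv{g_1}+\cdots+\pv{g_m}\,,
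\end{equation}
and the inequality is strict unless $d=1$ and $f$ is uniform. The case $d=1$,
$m=2$ is treated in \citet{CN09}. Eq~\eqref{eq:main} is the basis of those
authors' methods for clustering and kernel density estimation.

The proof in \citet{CN08}, the only earlier one in general dimension that we
know, has four ingredients. First, $f$ is approximated by a finite stack of
uniform densities on ellipsoids, and each component is sliced accordingly.
Second, each slice is compared with a uniform density on a ball, through an
extremal lemma proved by averaging over rotations. Third, the slices are
reassembled by Minkowski's determinant inequality. Fourth, the resulting
ratios of power sums are shown to be subadditive, by computing a second
derivative.

Our proof uses none of these. We write all the pseudo-volumes as integrals of
one convex function $P$ of the squared Mahalanobis distance, and compare the
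integrands point by point. The function $P$ is chosen so that its slope,
evaluated at the squared Mahalanobis distance of $f$, is $-f$. The error term
in the comparison is then a difference of second moments, and its integral is
$d-d=0$.

The devices involved have been used for other purposes. Up to normalization,
$P$ is the profile of the ``shadow'' kernel of \citet{Cheng}, and the tail of
the cumulative generator of \citet{LV}. The tangent-line inequality for a
convex profile is how \citet{CM} show that the mean shift iteration increases
a density estimate. Passing to the nearest centre is a standard step in
quantization, for which see \citet{GN}. The closest precedent is the
Kullback--Leibler comparison of \citet[Theorem~2.4]{CN08}, which tests each
component against the Gaussian with the same moments, as in the classical
maximum entropy argument. That result already implies Eq~\eqref{eq:main} for
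Gaussian $f$, in which case our $P$ is an exponential.

Section~\ref{sec:theory} proves Eq~\eqref{eq:main} and determines all cases of
equality. Two verifications of a few lines each are placed in the appendix.
The proofs do not rely on any of the works cited.

\section{$\M$-Undecomposability via Mahalanobis Distances}
\label{sec:theory}

\subsection{Mixtures and Pseudo-Volumes}
Integrals without limits are Lebesgue integrals over $\R^d$, and densities that
agree almost everywhere are identified. Let $g$ be a density with finite second
moments, mean $\mu_g$ and covariance matrix $\Sigma_g$. Since hyperplanes are
null sets, $\Sigma_g$ is positive definite. The squared Mahalanobis distance
of $g$ is
\[
q_g(\x)=(\x-\mu_g)^T\,\Sigma_g^{-1}\,(\x-\mu_g)\,.
\]
Whatever the shape of $g$, it satisfies
\begin{equation}
\label{eq:trace}
\int g\,q_g=\operatorname{tr}(\Sigma_g^{-1}\Sigma_g)=d\,.
\end{equation}

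\begin{definition}[$\M$-Undecomposability]
Densities $g_1,\ldots,g_m$, where $m\ge2$, are \emph{mixture components} of $f$
if
\[
f=\alpha_1g_1+\cdots+\alpha_mg_m
\]
for some positive weights $\alpha_i$ with sum $1$. A density $f$ with finite
second moments is \emph{$\M$-undecomposable} if Eq~\eqref{eq:main} holds for
every choice of mixture components.
\end{definition}

As $g_i\le f/\alpha_i$, the components inherit finite second moments from $f$.

\subsection{The Tail Function of an Elliptical Unimodal Density}

\begin{definition}[Elliptical Unimodality]
A density $f$ is \emph{elliptical unimodal} if
\[
f(\x)=p\{(\x-\mu)^T\,\Sigma^{-1}\,(\x-\mu)\}\qquad(\x\ne\mu)\,,
\]
where $\mu\in\R^d$, the matrix $\Sigma$ is symmetric positive definite, and
$p\colon(0,\infty)\to[0,\infty)$ is non-increasing.
\end{definition}

The function $p$ may vanish, jump, or be unbounded near $0$. Suppose that $f$
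has finite second moments. If $X$ has density $f$, the law of
$\Sigma^{-1/2}(X-\mu)$ is orthogonally invariant, so $\mu_f=\mu$ and $\Sigma_f$
is a positive multiple of $\Sigma$. After rescaling the argument of $p$, we may
therefore write
\[
f=p(q_f)\,.
\]
With this normalization, define the \emph{tail function}
\[
P(t)=\int_t^\infty p(s)\,ds\,.
\]

\begin{lemma}[Pseudo-Volume as an Integral]
\label{lm:volume}
The function $P$ is finite on $(0,\infty)$, and every density $g$ with finite
second moments satisfies
\[
\int P(q_g)=2\,\frac{\pv{g}}{\pv{f}}\,.
\]
\end{lemma}

The lemma is a change of variables, carried out in Section~\ref{sec:volume}.

Since $p$ is non-increasing, $P$ lies above its tangent lines. Explicitly, for
all $a,b>0$, in either order,
\begin{equation}
\label{eq:tangent}
P(b)-P(a)-p(a)\,(a-b)=\int_a^b\{p(a)-p(s)\}\,ds\ge0\,.
\end{equation}
Equality forces $p$ to be constant on the open interval between $a$ and $b$.

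\subsection{The Main Inequality}

\begin{theorem}[Inequality of Chia and Nakano]
\label{th:main}
Eq~\eqref{eq:main} holds whenever $g_1,\ldots,g_m$ are mixture components of
an elliptical unimodal density $f$ on $\R^d$ whose second moments are finite.
\end{theorem}

\begin{proof}
Write $q=q_f$, $q_i=q_{g_i}$ and $Q=\min_i q_i$. Almost everywhere,
\begin{equation}
\label{eq:chain}
\begin{split}
\sum_{i=1}^m P(q_i)&\ge P(Q)\\
&\ge P(q)+f\,q-f\,Q\\
&\ge P(q)+f\,q-\sum_{i=1}^m\alpha_i\,g_i\,q_i\,.
\end{split}
\end{equation}
The first inequality holds because $P(Q)$ is one of the non-negative summands
on the left. The second is Eq~\eqref{eq:tangent} with $a=q$ and $b=Q$, as
$p(q)=f$. The third follows from $f=\sum_i\alpha_ig_i$ and $Q\le q_i$.
Integrating, and using Lemma~\ref{lm:volume} and Eq~\eqref{eq:trace}, we obtain
\[
2\,\frac{\pv{g_1}+\cdots+\pv{g_m}}{\pv{f}}
\ge 2+d-\sum_{i=1}^m\alpha_i\,d=2\,.\qedhere
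\]
\end{proof}

\subsection{The Case of Equality}

\begin{theorem}[Characterization of Equality]
\label{th:equality}
In Theorem~\ref{th:main}, equality holds if and only if $d=1$, $f$ is uniform
on an interval, and $g_1,\ldots,g_m$ are the uniform densities on the pieces of
a partition of that interval into $m$ subintervals.
\end{theorem}

\begin{proof}
A uniform density on an interval of length $\ell$ has standard deviation
$\ell/\sqrt{12}$, so the condition is sufficient.

Conversely, suppose that equality holds. Then all three inequalities in
Eq~\eqref{eq:chain} are equalities almost everywhere. Let
$T=\sup\{s:p(s)>0\}\in(0,\infty]$, so that $P(s)>0$ exactly when $s<T$. Let
$t>0$ be \emph{any} point at which $p$ is not locally constant. Such a point
exists, because a density on $\R^d$ cannot be constant, and it satisfies
$t\le T$. Consider the closed ellipsoids
\[
K=\{q\le t\}\,,\qquad K_i=\{q_i\le t\}\,.
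\]
We shall use twice the fact that an open null set is empty.

The first inequality in Eq~\eqref{eq:chain} is strict where two of the open
sets $U_i=\{q_i<T\}$ meet. Hence the $U_i$ are pairwise disjoint. For $i\ne j$,
it follows that $K_i$ and $K_j$ share at most one point: by strict convexity of
$q_i$ and $q_j$, the midpoint of two shared points would lie in $U_i\cap U_j$.
So the set $F=\bigcup_{i\ne j}(K_i\cap K_j)$ is finite.

By the choice of $t$, the second inequality is strict on the open sets
$\{q<t<Q\}$ and $\{Q<t<q\}$. Hence both are empty, which means that
$\{q<t\}\subset\bigcup_iK_i$ and that $\{q_i<t\}\subset K$ for each $i$. Taking
closures gives
\[
K=K_1\cup\cdots\cup K_m\,.
\]

Thus $K\setminus F$ is the disjoint union of the $m\ge2$ non-empty, relatively
closed sets $K_i\setminus F$, and is disconnected. When $d\ge2$, no finite set
disconnects an ellipsoid (Section~\ref{sec:connected}), so $d=1$. Moreover, $F$
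is non-empty because $K$ is connected. This forces $t=T$, as $t<T$ would give
$K_i\subset U_i$ for all $i$. Since $t$ was arbitrary, $p$ is locally constant,
and hence constant, on $(0,T)$. Therefore $f$ is uniform on the interval $K$,
and the intervals $K_i$ partition $K$ up to endpoints.

Finally, equality in the third inequality says that $g_i\,(q_i-Q)=0$ almost
everywhere for each $i$. On $K\setminus K_i$ we have $Q\le t<q_i$, and outside
$K$ we have $f=0$. So each $g_i$ vanishes almost everywhere outside $K_i$.
Consequently $\alpha_ig_i=f$ almost everywhere on $K_i$, and $g_i$ is uniform
on $K_i$.
\end{proof}

\begin{remark}
Theorems~\ref{th:main} and \ref{th:equality} together contain the whole of
Theorem~2.3 of \citet{CN08}. Their Theorem~2.1, on uniform densities on
ellipsoids, is the special case in which $p$ is proportional to the indicator
of $(0,T)$.
\end{remark}

\section{Conclusion}

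In this paper, we reduced the $\M$-undecomposability of elliptical unimodal
densities to the pointwise inequality in Eq~\eqref{eq:chain}. Ellipticity makes
$f$ a function $p$ of its own squared Mahalanobis distance, and unimodality
makes the tail integral of $p$ convex. The argument treats all dimensions and
all numbers of components at once. As it involves no limiting procedure, the
cases of equality can be read from the same inequality, which identifies the
extremal components as well as the extremal density.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lm:volume}}
\label{sec:volume}
For measurable $\phi\ge0$, the substitution $\x=\mu_g+\Sigma_g^{1/2}\z$ gives
\begin{equation}
\label{eq:affine}
\int\phi(q_g)=\pv{g}\int\phi(|\z|^2)\,d\z\,.
\end{equation}
For $t>0$ we have $P(t)=\int_1^\infty t\,p(st)\,ds$. By Tonelli's theorem and
the substitution $\w=\sqrt{s}\,\z$,
\[
\int P(|\z|^2)\,d\z
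=\int_1^\infty s^{-1-\frac d2}\,ds\,\int|\w|^2\,p(|\w|^2)\,d\w
=\frac2d\cdot\frac{d}{\pv{f}}\,.
\]
The last step uses Eqs~\eqref{eq:affine} and \eqref{eq:trace}, with $g=f$ and
$\phi(t)=t\,p(t)$. As this integral is finite and $P$ is non-increasing, $P$ is
finite on $(0,\infty)$. Eq~\eqref{eq:affine} with $\phi=P$ now gives the lemma.
\qed

\subsection{Connectedness of Punctured Ellipsoids}
\label{sec:connected}
Let $K$ be a solid ellipsoid in $\R^d$ with $d\ge2$, let $F$ be finite, and let
$\x,\y\in K\setminus F$. The finitely many lines joining $\x$ or $\y$ to a
point of $F$ form a null set, so some $\w\in K$ lies on none of them. The
segments from $\x$ to $\w$ and from $\w$ to $\y$ then lie in $K\setminus F$.
\qed

\end{document}
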